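# The Price of Monotonicity Under Zero-One Loss for a Restricted Location Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax estimation of a location parameter $\theta\in[-d,d]$ from one observation, under zero-one loss with a fixed tolerance $e$, as $d\to\infty$. The noise density $f$ is symmetric, unimodal, and smooth near $e$ with $f'(e)<0$. No likelihood-ratio or moment condition is imposed. The best monotone rule improves on the unrestricted minimax risk by an explicit multiple of $d^{-2}$, up to $O(d^{-3})$. We prove that this is asymptotically the whole available improvement if and only if $x^2f(x)\to0$. For every regularly varying $f$ with infinite variance, we find the exact asymptotic excess risk of the best monotone rule, and we construct nonrandomized nonmonotone rules which remove it. The Cauchy tail is critical: for Cauchy noise, monotone rules attain asymptotically one half of the available improvement, for every $e$. For tail index $0<\alpha<1$, the second-order law of Bickel and Levit fails. The rate changes, and the constant and the limiting least favorable prior are given by the first eigenvalue and eigenfunction of the $(1+\alpha)$-Laplacian.

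## 1 Introduction

A parameter $\theta\in[-d,d]$ is to be estimated from one observation $Z=\theta+V$, where $V$ has known CDF $F$ and density $f$. An estimate *succeeds* if it lies within $e$ of $\theta$. A minimax rule therefore gives the confidence interval of length $2e$ with the largest confidence coefficient.

**Definition 1.1 (The three risks):** Let $d>e>0$ and $R(\delta,\theta)=\Pr_\theta[\,|\delta(Z)-\theta|>e\,]$.

(i) The *global minimax risk* $c^*(d)$ is the infimum of $\sup_{|\theta|\le d}R(\delta,\theta)$ over all rules.

(ii) The *monotone-minimax risk* $M(d)$ is the same infimum over nonrandomized nondecreasing rules.

(iii) The *discrete minimax risk* $c_l(d)$ is the minimax error probability for deciding among $N=\lceil d/e\rceil$ locations spaced $2e$ apart.

We call $M(d)-c^*(d)$ the *price of monotonicity*.

Randomization is allowed in (i) and (iii). The rules we construct are nonrandomized, so the results also hold if it is forbidden in (i). We allow all real actions, since truncation to $[-(d-e),d-e]$ preserves successes and monotonicity. For small $\eta>0$, the interval $[-d,d]$ contains $N$ points spaced $2e+\eta$ apart, and no action succeeds for two of them. Since translation is continuous in $L^1$, letting $\eta\to0$ gives
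$$c_l(d)\le c^*(d)\le M(d).\tag{1.1}$$

**Definition 1.2 (The standing assumption):** Throughout the paper, $f$ is even, nonincreasing on $(0,\infty)$, and $C^3$ in a neighborhood of $e$, with $f'(e)<0$. We put
$$P_0=2F(e)-1,\quad c_\infty=1-P_0,\quad A=2ef(e),\quad b=-f'(e),\quad \kappa=\frac{A^2}{4b},$$
$$\beta=\beta(d)=\frac ed\Pr[\,|V|>d\,],\qquad \tau=\tau(d)=\frac ed\,\mathrm E\min\Big\{\frac{V^2}{d^2},1\Big\}.$$

The number $c_\infty$ is the risk of $\delta(z)=z$, which is minimax when $\theta$ is unrestricted. Note that $d^3\tau$ increases to $e\,\mathrm EV^2$. Thus $d^{-3}=O(\tau)$ always, and $d^{-3}=o(\tau)$ when the variance is infinite.

**Definition 1.3 (Tail index):** We say that $f$ has *tail index* $\alpha\ge0$ if it is positive and $f(xv)/f(x)\to v^{-1-\alpha}$ as $x\to\infty$, for every $v>0$.

Zeytinoglu and Mintz (1984) found the monotone-minimax rules, and proved them globally minimax under a monotone likelihood ratio (MLR). Kamberova and Mintz (1999) weakened MLR to monotonicity of $f(x+2e)/f(x)$. Densities with polynomial tails violate even this condition. For Cauchy noise, McKendall and Mintz (1990) described nonmonotone rules for the discrete problem. Kamberova and Mintz constructed nonmonotone rules for the continuous problem with $d=3e$, and used $c_l$ as a lower bound. In their Cauchy example, $c_l\approx0.04715$, $c^*\le0.04728$, and $M=0.05$. They recommend the simple monotone rules whenever $M$ is close to $c^*$. This leaves open when that happens, what determines the difference, and how much of it $c_l$ detects.

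A separate literature treats long intervals. For normal noise, Levit (1980) and Bickel (1981) showed that the restriction lowers the minimax risk by a multiple of $\pi^2/d^2$, and Bickel showed that the rescaled least favorable priors tend to $\cos^2(\pi\xi/2)$. Levit's theorem includes zero-one loss. Melkman and Ritov (1987) extended Bickel's results to nonnormal noise under moment conditions. To our knowledge, no second-order result was available for noise with infinite variance.

We obtain three results. First, the Bickel–Levit law always describes the *monotone* problem, and it describes the global problem if and only if $x^2f(x)\to0$. Second, if $f$ has tail index $\alpha\in[0,2]$ and infinite variance, then
$$c^*(d)=c_\infty-\frac{\kappa\pi^2}{d^2}-(B_\alpha+o(1))\,\tau(d),\tag{1.2}$$
with an explicit constant $B_\alpha>0$. The last term gives the price of monotonicity. It comes from observations far outside $[-d,d]$, and it dominates the classical term when $\alpha<1$. The discrete risk $c_l$ has the same expansion. Third, we identify the limit of the least favorable priors when $\alpha>0$ or $x^2f(x)\to0$. For $0<\alpha<1$ it is no longer the squared cosine.

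Section 2 treats monotone rules. Section 3 proves the criterion and (1.2). Section 4 treats least favorable priors, and Section 5 summarizes. Limits are taken as $d\to\infty$, with $F$ and $e$ fixed. Constants $C$ do not depend on $d$ or $\theta$.

## 2 Monotone-Minimax Rules

**Theorem 2.1** Under Definition 1.2,
$$M(d)=c_\infty-\frac{\kappa\pi^2}{d^2}+O(d^{-3}).$$

The proof rests on three observations, which are used again for nonmonotone rules.

**Definition 2.1 (The family $\mathcal G$):** Let $\mathcal G$ consist of the probability densities $g=u^2$, where $u$ is even and Lipschitz on $\mathbb R$, vanishes outside $(-1,1)$, and satisfies $u(\xi)\ge C^{-1}(1-|\xi|)$ on $[-1,1]$. Put $I(g)=4\int u'^2$. With $g$ we associate the prior $\lambda(\theta)=g(\theta/d)/d$.

The function $\sqrt\lambda$ has Lipschitz constant $Cd^{-3/2}$, and it is bounded above and below by constant multiples of $d^{-3/2}(d-|\theta|)_+$. The density $g_2(\xi)=\cos^2(\pi\xi/2)$, $|\xi|\le1$, belongs to $\mathcal G$, and $I(g_2)=\pi^2$.

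**Observation 2.1** Let $g\in\mathcal G$ and $F_0=F-\frac12$. Then
$$S_d:=\int\sup_{y}\big\{\lambda(t-e)F_0(e+y)+\lambda(t+e)F_0(e-y)\big\}\,dt\le P_0+\frac{\kappa I(g)}{d^2}+O(d^{-3}).$$

*Proof.* For $|t|<d+e$, write $\lambda(t\pm e)=\bar\lambda(1\pm r)$, where $|r|\le1$ and $\int\bar\lambda=1$. The expression in braces equals $\bar\lambda\,[H(y)-r\Delta(y)]$, where
$$H(y)=F(y+e)-F(y-e)=P_0-by^2+O(y^4),$$
$$\Delta(y)=F(e+y)-F(e-y)=2f(e)y+O(|y|^3).$$
By unimodality, $H$ is nonincreasing in $|y|$. Hence $H(y)\le P_0-C^{-1}\min\{y^2,1\}$. Also $|\Delta(y)|\le C\min\{|y|,1\}$. For small $|r|$, the inequality $H-r\Delta\ge P_0$ therefore forces $|y|\le C|r|$. Maximizing the quadratic part gives
$$\sup_y\,[H(y)-r\Delta(y)]\le P_0+\kappa e^{-2}r^2+Cr^4.\tag{2.1}$$
The left side is bounded, so (2.1) holds for all $|r|\le1$ after $C$ is enlarged.

Next,
$$\bar\lambda r^2\le\big(\sqrt{\lambda(t+e)}-\sqrt{\lambda(t-e)}\big)^2.$$
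By the Cauchy–Schwarz inequality, $\int\bar\lambda r^2\le e^2I(g)/d^2$. The same display gives $\bar\lambda r^2\le Cd^{-3}$. Since $\bar\lambda\ge C^{-1}d^{-3}(d+e-|t|)^2$, we obtain $r^2\le\min\{1,C(d+e-|t|)^{-2}\}$. Thus $\int\bar\lambda r^4=O(d^{-3})$. Integrating (2.1) against $\bar\lambda$ completes the proof. ∎

**Definition 2.2 (Central branch):** For a constant $K\ge2e$, put $D=d+K$ and $\omega=\pi/(2D)$. For $|t|<D$, put
$$\rho(t)=\frac{\omega}{\cos\omega t},\qquad \ell(t)=\omega\tan\omega t,\qquad\lambda_0(t)=\frac{\cos^2\omega t}{D}.$$
Suppose that $t\mapsto t+y(t)$ is continuous and strictly increasing on $[-d-e,d+e]$, with range in $(-D,D)$. A rule has *central branch* $y$ if $\delta(t+y(t))=t$ for these $t$.

We have $1\le(D-|t|)\rho(t)\le\pi/2$. The observations in the range of the central branch contribute
$$P_y(\theta)=F(e+y(\theta+e))+F(e-y(\theta-e))-1$$
to the success probability at $\theta\in[-d,d]$.

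**Observation 2.2** Let $\mu$ be either the function $\rho$ or the constant $1/D$. Suppose that $y\in C^3[-d-e,d+e]$ and $|y^{(j)}|\le C_0\mu^{1+j}$ for $0\le j\le3$. If $K\ge K_0$, then $y$ defines a central branch, and
$$|P_y-P_0-Ay'+by^2|\le C\mu^4\quad\text{on }[-d,d].$$
Here $K_0$ and $C$ depend only on $C_0$, $F$, and $e$.

*Proof.* For large $K$, both $y$ and $y'$ are uniformly small, which gives the first assertion. With $y_\pm=y(\theta\pm e)$, Taylor's formula gives
$$P_y=P_0+f(e)(y_+-y_-)-\tfrac b2(y_+^2+y_-^2)+\tfrac{f''(e)}6(y_+^3-y_-^3)+O(y_+^4+y_-^4).$$
On $[\theta-e,\theta+e]$, the function $\mu$ varies by a bounded factor, so $y'''$, $(y^2)''$, and $(y^3)'$ are $O(\mu(\theta)^4)$. Expanding each term about $\theta$ gives the result. ∎

The tangent term in the next construction is the analogue of the correction used by Bickel (1981). The second term absorbs the errors near $\pm d$.

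**Observation 2.3** Let $h\in C^3[-d-e,d+e]$ satisfy $|h^{(j)}|\le\rho^{1+j}$ for $0\le j\le3$. Put
$$y=\frac Ab\,\ell+\rho^{3/2}\ell+h,\qquad \mathcal Lh=A(h'-2\ell h)=\frac{A(\lambda_0h)'}{\lambda_0}.$$
If $K$ exceeds a constant depending only on $F$ and $e$, then $y$ defines a central branch, and on $[-d,d]$,
$$P_y\ge P_0+\frac{\kappa\pi^2}{D^2}+\mathcal Lh-2bh^2+\frac A4\rho^{7/2}.\tag{2.2}$$

*Proof.* We have $\ell'=\rho^2$, $\rho'=\rho\ell$, and $\rho^2-\ell^2=\omega^2$. For large $K$, we also have $\rho\le1$ on $[-d-e,d+e]$. So Observation 2.2 applies with $C_0$ depending only on $A/b$. Further,
$$Ay'-by^2=\frac{A^2\omega^2}b+\mathcal L(\rho^{3/2}\ell)+\mathcal Lh-b(\rho^{3/2}\ell+h)^2.$$
The first term is $\kappa\pi^2/D^2$. The second is $A(\rho^{7/2}-\frac12\rho^{3/2}\ell^2)\ge\frac A2\rho^{7/2}$. The last is at least $-2b\rho^5-2bh^2$. For large $K$, $C\rho^4+2b\rho^5\le\frac A4\rho^{7/2}$. ∎

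*Proof of Theorem 2.1.* Take $h=0$ in Observation 2.3, and extend the rule by constants on both sides. The rule is monotone, and $D^{-2}=d^{-2}+O(d^{-3})$. This proves the upper bound.

Conversely, let $\delta$ be nondecreasing, and put $y(t)=\sup\{z:\delta(z)\le t\}-t\in[-\infty,\infty]$. The set $\{\delta=t\}$ is null for all but countably many $t$. For almost every $\theta$, the success probability is therefore
$$F_0(e+y(\theta+e))+F_0(e-y(\theta-e)).$$
Its average under $\lambda$ is at most $S_d$. Apply Observation 2.1 with $g=g_2$. ∎

## 3 Nonmonotone Near-Minimax Rules

The first theorem requires no regularity of the tails.

**Theorem 3.1** Under Definition 1.2, for all large $d$,
$$2ef(3d)-Cd^{-3}\le M(d)-c^*(d)\le M(d)-c_l(d)\le C\tau(d).$$
In particular, the price of monotonicity is $O(d^{-3})$ when the variance is finite.

**Corollary 3.1** Under Definition 1.2,
$$\frac{c_\infty-M(d)}{c_\infty-c^*(d)}\to1\quad\text{if and only if}\quad \lim_{x\to\infty}x^2f(x)=0.$$

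*Proof.* By Theorem 2.1, the ratio tends to one exactly when $M-c^*=o(d^{-2})$. In that case $f(3d)=o(d^{-2})$ by Theorem 3.1. Conversely, $x^2f(x)\to0$ implies $\tau=o(d^{-2})$. ∎

To state the sharp result, we recall the first eigenvalue of the one-dimensional $p$-Laplacian; see Lindqvist (1995) and Drábek and Manásevich (1999). For $p>1$,
$$\min\Big\{\int|w'|^p:\ w\in W_0^{1,p}(-1,1),\ \int|w|^p=1\Big\}=\Lambda_p:=(p-1)\Big(\frac{\pi}{p\sin(\pi/p)}\Big)^p.\tag{3.1}$$
There is exactly one nonnegative minimizer $w_p$. It is even, concave, $C^1$ on $[-1,1]$, and positive on $(-1,1)$, and it satisfies
$$(|w_p'|^{p-2}w_p')'=-\Lambda_pw_p^{p-1}.$$
We put $g_p=w_p^p$, which agrees with the earlier $g_2$.

**Theorem 3.2** In addition to Definition 1.2, let $f$ have tail index $\alpha\in[0,2]$ and infinite variance (which is automatic for $\alpha<2$). Put $p=1+\alpha$. Then
$$M(d)-c^*(d)\sim M(d)-c_l(d)\sim B_\alpha\,\tau(d),$$
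where
$$B_\alpha=\begin{cases}1,&\alpha=0;\\[2pt] (1-\alpha/2)\,\Lambda_p,&0<\alpha\le1;\\[2pt] (1-\alpha/2)\,\dfrac{\alpha\,(\pi/p)^p}{\sin(\pi\alpha/2)},&1\le\alpha<2;\\[8pt] 2\pi^2/27,&\alpha=2.\end{cases}$$
Consequently, (1.2) holds for both $c^*$ and $c_l$.

We use the following facts about a density with tail index $\alpha\in[0,2]$; see Bingham, Goldie and Teugels (1987, Sections 1.5 and 1.8). Let $U(x)=\int_0^xv^2f(v)\,dv$.

- **(R1)** The convergence in Definition 1.3 is locally uniform in $v$. For each $\eta>0$, $f(xv)/f(x)\le C\max\{v^{-p-\eta},v^{-p+\eta}\}$ whenever $x,xv\ge2e$.
- **(R2)** As $x\to\infty$, we have $xf(x)/F(-x)\to\alpha$, $F(-xv)/F(-x)\to v^{-\alpha}$, and $x^3f(x)/U(x)\to2-\alpha$. If $\alpha=2$, then $U(xv)\sim U(x)$.
- **(R3)** There is a smooth $\tilde f\sim f$ with $x^j\tilde f^{(j)}(x)=O(f(x))$ at infinity, for each $j$.

Since $\tau=\beta+2eU(d)/d^3$, it follows that
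$$\beta/\tau\to1-\alpha/2,\qquad\text{and}\qquad\tau\sim2eU(d)/d^3\ \text{ if }\alpha=2.\tag{3.2}$$
Also $d^2\beta\to\infty$ if $\alpha<1$, and $d^2\beta\to0$ if $\alpha>1$.

### Lower bounds on the risk

We average the discrete problem over all positions of the lattice. For $g\in\mathcal G$, put
$$T_d=\int_0^{2e}\!\!\int_{\mathbb R}\max_{\theta\in s+2e\mathbb Z}\lambda(\theta)f(z-\theta)\,dz\,ds,\qquad X_d=\int_{|z|\ge d+2e}\sup_{|\theta|<d}\lambda(\theta)f(z-\theta)\,dz.$$

**Observation 3.1** Both $c_l(d)$ and the Bayes risk of $\lambda$ are at least $1-T_d$. Moreover,
$$T_d\le P_0+\frac{\kappa I(g)}{d^2}+2eX_d+\epsilon_d,$$
where $\epsilon_d=O(\tau)$, and $\epsilon_d=o(\tau)$ if the variance is infinite.

*Proof.* At most $N$ points of $s+2e\mathbb Z$ lie in $(-d,d)$. The integral over $z$ is the largest $\lambda$-weighted sum of the probabilities of identifying these points correctly. It is therefore at least $(1-c_l)\sum_k\lambda(s+2ek)$. Integration over $s$ gives $T_d\ge1-c_l$.

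For any action $a$ and almost every $s$, exactly one lattice point lies in $[a-e,a+e]$. Hence $\int_{a-e}^{a+e}\lambda(\theta)f(z-\theta)\,d\theta$ is at most the integral of the maximum over $s$. So $T_d$ also bounds the Bayes success probability.

To estimate $T_d$, first restrict the maximum to the two lattice points $t\pm e$ adjacent to $z=t+y$, $|y|<e$. The result is
$$\int\!\int_{-e}^e\max\{\lambda(t-e)f(e+y),\ \lambda(t+e)f(e-y)\}\,dy\,dt.$$
The first entry is nonincreasing in $y$, and the second is nondecreasing. The maximum thus switches at most once, and this integral is at most $S_d$.

It remains to bound the increase caused by the other lattice points. On $|z|\ge d+2e$ it is at most $2eX_d$. Let $|z|<d+2e$, let $\theta_0$ be the lattice point nearest to $z$, and let $\theta\in(-d,d)$ be a nonadjacent one. Then $v=|z-\theta|\in[2e,3d]$ and $|\theta-\theta_0|\le2v$. Put $m=\sup_{2e\le v\le3d}v^2f(v)$. The Lipschitz bound on $\sqrt\lambda$ gives
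$$\sqrt{\lambda(\theta)f(v)}\le\sqrt{\lambda(\theta_0)f(2e)}+Cd^{-3/2}\sqrt m.$$
On the other hand, $f(z-\theta_0)\ge f(e)>f(2e)$. So $\theta$ can improve on $\theta_0$ only if $\lambda(\theta_0)\le Cmd^{-3}$. In that case,
$$d-|z|\le e+C\sqrt m\qquad\text{and}\qquad\lambda(\theta)f(v)\le Cmd^{-3}.$$
The increase on $|z|<d+2e$ is therefore at most $Cd^{-3}(1+m^{3/2})$.

Finally, $v^3f(v)\le3U(v)$ by monotonicity. For each fixed $v_0\ge2e$, this gives
$$m^{3/2}\le3U(v_0)\sqrt{f(2e)}+3U(3d)\sqrt{f(v_0)}.$$
Since $U(3d)\le Cd^3\tau$, and $f(v_0)\to0$ as $v_0\to\infty$, the claim follows from Observation 2.1. ∎

The next observation shows how the $p$-Laplacian enters.

**Observation 3.2** Let $p=1+\alpha>1$, and put
$$J(g)=\alpha\int_{|\zeta|>1}\ \sup_{|\xi|<1}\frac{g(\xi)}{|\zeta-\xi|^p}\,d\zeta.$$
If $w$ is even, continuous, and concave on $[-1,1]$, with $w(\pm1)=0$, then $J(w^p)=\int_{-1}^1|w'|^p$.

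*Proof.* For $\zeta>1$ and $\sigma>0$, the inequality $\sup_\xi w(\xi)/(\zeta-\xi)>\sigma$ is equivalent to
$$\sigma(\zeta-1)<\sup_\xi\int_\xi^1(-w'-\sigma)=\int_0^1(|w'|-\sigma)_+.$$
The last equality uses concavity and evenness. Integrating over level sets, we obtain
$$J(w^p)=2\alpha\int_0^\infty p\,\sigma^{p-2}\int_0^1(|w'(\xi)|-\sigma)_+\,d\xi\,d\sigma=2\int_0^1|w'|^p.\qquad∎$$

*Proof that $M-c_l\le C\tau$.* Put $\Psi(v)=\min\{v,d\}^2f(v)$. When $|z|=d+x$, the integrand of $X_d$ is at most
$$Cd^{-3}\sup_{v\ge x}\Psi(v).\tag{3.3}$$
Since $f$ is nonincreasing, $\Psi(v)\le C\int_{v/2}^v\Psi(t)\,dt/t$. Therefore
$$X_d\le Cd^{-3}\int_0^\infty\!\!\int_{x/2}^\infty\Psi(t)\,\frac{dt}t\,dx=2Cd^{-3}\int_0^\infty\Psi=O(\tau).$$
Now apply Theorem 2.1 and Observation 3.1 with $g=g_2$. ∎

*Proof that $M-c_l\le(B_\alpha+o(1))\tau$ in Theorem 3.2.* By Theorem 2.1 and Observation 3.1, for each $g\in\mathcal G$,
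$$M-c_l\le\frac{\kappa\,(I(g)-\pi^2)}{d^2}+2eX_d+o(\tau).\tag{3.4}$$
The first term vanishes for $g=g_2$. If $\alpha<1$, it is $o(\tau)$ for every fixed $g$.

*Case $0<\alpha<2$.* Substitute $z=d\zeta$ and $\theta=d\xi$ in $X_d/f(d)$. By (R1), the integrand converges to $\sup_\xi g(\xi)|\zeta-\xi|^{-p}$. By (R1) and (3.3), it is at most $C(1+(|\zeta|-1)^{2-p-\eta})$ for $1<|\zeta|\le2$, and at most $C(|\zeta|-1)^{-p+\eta}$ for $|\zeta|>2$. These bounds are integrable for small $\eta$. Dominated convergence and (R2) give
$$2eX_d\sim J(g)\,\beta.$$

If $\alpha\ge1$, take $g=g_2$. The function $w=g_2^{1/p}$ is concave, so Observation 3.2 and the beta integral give
$$J(g_2)=\int|w'|^p=\Big(\frac\pi p\Big)^p\int_{-1}^1\cos^{2-p}\frac{\pi\xi}2\,\Big|\sin\frac{\pi\xi}2\Big|^pd\xi=\frac{\alpha\,(\pi/p)^p}{\sin(\pi\alpha/2)}.\tag{3.5}$$

If $\alpha<1$, put $u_n=\min\{\sqrt{g_p},\,n(1-|\xi|)_+\}$. Since $p<2$, this function is linear near $\pm1$, and $g=u_n^2/\int u_n^2$ belongs to $\mathcal G$. By Observation 3.2, $J(g)\le\Lambda_p/\int u_n^2$, which tends to $\Lambda_p$ as $n\to\infty$. In both ranges, (3.2) and (3.4) give the claim.

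*Case $\alpha=0$.* The region $|z|>2d$ contributes at most $2\|g\|_\infty\beta$ to $2eX_d$. By (3.3) and (R1), the rest contributes $O(f(d))=o(\beta)$. Choose trapezoidal $\sqrt g$ with $\|g\|_\infty$ arbitrarily close to $1/2$.

*Case $\alpha=2$.* Take $g=g_2$. The region $|z|>2d$ contributes $O(\beta)=o(\tau)$. For the rest, use $\lambda(d-t)\le\pi^2t^2/(4d^3)$. By (R1), as $x\to\infty$,
$$\sup_{t\ge0}t^2f(x+t)\sim x^2f(x)\sup_{v\ge0}\frac{v^2}{(1+v)^3}=\frac4{27}x^2f(x).$$
Since $U(d)\to\infty$, we obtain
$$2eX_d\le\Big(\frac{4e\pi^2}{27}+o(1)\Big)\frac{U(d)}{d^3}=(B_2+o(1))\tau.\qquad∎$$

### Rules which attain the bounds

Our rules have the general shape used by Kamberova and Mintz (1999) for $d=3e$. They increase on a central range and return toward the center for remote observations.

**Definition 3.1 (Descending branch):** Let $\phi$ be an injective map from $[-D,D]$, with at most one point removed, into $\{|z|\ge D\}$. Suppose that $\phi$ is locally Lipschitz and decreasing on each component of its domain. A rule has *descending branch* $\phi$ if $\delta(\phi(t))=t$.

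A central branch and a descending branch use disjoint sets of observations. Thus a rule with both, defined arbitrarily elsewhere, succeeds with probability at least
$$P_y(\theta)+G_\phi(\theta),\qquad G_\phi(\theta)=\int_{\theta-e}^{\theta+e}f(\phi(t)-\theta)\,|\phi'(t)|\,dt.\tag{3.6}$$

*Completion of the proof of Theorem 3.1.* Take $\phi(t)=\operatorname{sgn}(t)(2D-|t|)$. In (3.6) we have $|\phi(t)-\theta|\le2D+e\le3d$ for large $d$, so $G_\phi\ge2ef(3d)$. Combine this with (2.2) for $h=0$, and with Theorem 2.1. ∎

**Definition 3.2 (The operator $\Phi_p$):** For $p>1$, put
$$\Phi_p[s]=s'-(p-1)|s|^{p/(p-1)}.$$
A function $s\in C^1[-1,1]$ is *feasible* if $\Phi_p[s]>0$ on $[-1,1]$. For $p=1$, only $s(\xi)=\xi$ is called feasible, and we put $\Phi_1[s]=1$.

For $p>1$, the operator $\Phi_p$ is concave in $s$. Differentiation gives the standard Riccati identity and a scaling identity:
$$s=-\frac{|w'|^{p-2}w'}{w^{p-1}}\quad\Longrightarrow\quad\Phi_p[s]=-\frac{(|w'|^{p-2}w')'}{w^{p-1}},\tag{3.7}$$
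$$s_a(\xi)=a^{p-1}s(a\xi)\quad\Longrightarrow\quad\Phi_p[s_a](\xi)=a^p\,\Phi_p[s](a\xi).\tag{3.8}$$
Applying these to $w=w_p$, we obtain, for each $0<a<1$, an odd feasible function $s_a^*$ with
$$\Phi_p[s_a^*]\equiv a^p\Lambda_p.\tag{3.9}$$

**Procedure 3.1** Let $f$ have tail index $\alpha\in[0,2)$, let $p=1+\alpha$, and let $s$ be feasible.

(i) Where $s(t/D)\ne0$, define $v(t)$ to have the sign of $s(t/D)$ and to satisfy
$$F(-|v(t)|)=F(-D)\,|s(t/D)|.$$

(ii) Set $\phi(t)=t+v(t)$.

**Observation 3.3** For large $d$, Procedure 3.1 defines a descending branch. Uniformly in $|\theta|\le d$,
$$G_\phi(\theta)=\beta\,\big(\Phi_p[s](\theta/d)+o(1)\big).$$

*Proof.* The function $s$ is strictly increasing, so it has at most one zero. Since $f>0$, the function $v$ is well defined and locally Lipschitz for large $d$, and $\inf|v|\to\infty$. Differentiation gives, almost everywhere,
$$-f(v)\,\phi'=\frac{F(-D)}D\left[s'-\frac{|v|f(v)}{F(-|v|)}\cdot|s|\cdot\frac D{|v|}\right],$$
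where $s$ and $s'$ are evaluated at $t/D$.

By (R2), the first fraction inside the brackets tends uniformly to $\alpha$. If $\alpha=0$, then $D/|v|\le1$. If $\alpha>0$, then $D/|v|\to|s|^{1/\alpha}$ by (R2). This convergence is uniform, because $D/|v|$ is monotone in $|s|$ and its limit is continuous. In both cases, the bracket converges uniformly to $\Phi_p[s]>0$.

Thus $\phi$ decreases on each component. Where $s>0$, we have $\phi\ge\phi(D)>D$. Where $s<0$, we have $\phi\le\phi(-D)<-D$. So $\phi$ is a descending branch. Finally, by (R1), $f(\phi(t)-\theta)/f(v(t))\to1$ uniformly for $|t-\theta|\le e$. Substitution in (3.6) proves the formula. ∎

*Completion of the proof of Theorem 3.2.* By (1.1) and Theorem 2.1, it suffices to construct rules whose success probability is at least
$$P_0+\frac{\kappa\pi^2}{D^2}+(B+o(1))\tau$$
uniformly on $[-d,d]$, with $B$ arbitrarily close to $B_\alpha$.

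*Case $0\le\alpha\le1$.* Use Observation 2.3 with $h=0$. In Procedure 3.1, use $s(\xi)=\xi$ if $\alpha=0$, and $s=s_a^*$ otherwise. The descending branch adds $(1+o(1))\beta$ or $(a^p\Lambda_p+o(1))\beta$, respectively. Take $a$ close to $1$ and use (3.2).

In the remaining cases $G_\phi$ is far from constant, and we use the central branch to equalize the risk. For an even function $q$ on $(-D,D)$, put
$$\bar q=\int_{-D}^Dq\lambda_0,\qquad h(t)=\frac1{A\lambda_0(t)}\int_{-D}^t(\bar q-q)\lambda_0.\tag{3.10}$$
Then $h$ is odd and $\mathcal Lh=\bar q-q$.

*Case $1<\alpha<2$.* Apply (3.7) to the concave function $w=g_2^{1/p}$. We obtain
$$s(\xi)=\operatorname{sgn}(\xi)\,\big|(\pi/p)\tan(\pi\xi/2)\big|^\alpha\in C^1(-1,1),\qquad\Phi_p[s]\ge0.$$
Since $g_2s\to0$ at $\pm1$, integration by parts gives $\int\Phi_p[s]\,g_2=\int|w'|^p=J(g_2)$. By (3.8) and Fatou's lemma,
$$\liminf_{a\uparrow1}\int\Phi_p[s_a]\,g_2\ge J(g_2).$$
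By concavity, $\hat s=(1-\epsilon)s_a+\epsilon s_{1/2}^*$ is feasible for $0<\epsilon<1$, and $\Phi_p[\hat s]\ge(1-\epsilon)\Phi_p[s_a]$. Given $\eta>0$, we can therefore fix $a$, $\epsilon$, and an even $Q\in C_c^\infty(-1,1)$ such that
$$0\le Q\le\Phi_p[\hat s],\qquad\bar Q:=\int Qg_2>J(g_2)-\eta.$$

Use $\hat s$ in Procedure 3.1, and $q(t)=\beta Q(t/D)$ in (3.10). Then $h(t)=\beta D\,k(t/D)$, where
$$k(\xi)=\frac1{Ag_2(\xi)}\int_{-1}^\xi(\bar Q-Q)g_2.$$
The function $k$ is smooth on $[-1,1]$: near each endpoint it is a ratio of analytic functions, and the numerator vanishes to higher order. Since $\beta D^2\to0$, we have $h^{(j)}=o(D^{-1-j})$ and $h^2=o(\beta)$. Thus Observation 2.3 applies, and
$$P_y+G_\phi\ge P_0+\frac{\kappa\pi^2}{D^2}+(\bar Q+o(1))\beta.$$
Now use (3.2) and (3.5).

*Case $\alpha=2$.* Take $\phi(t)=\operatorname{sgn}(t)(3D-|t|)/2$. With $x=D-|\theta|$, formula (3.6) gives
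$$G_\phi(\theta)\ge ef(3x/2+3e).$$
The right side is asymptotic to $\frac{8e}{27}f(x)$ as $x\to\infty$. Fix $0<\eta<1$. By (R3), there is a smooth $q_0$ on $[0,\infty)$, vanishing near $0$, such that
$$0\le q_0(x)\le ef(3x/2+3e),\qquad q_0\sim(1-\eta)\tfrac{8e}{27}f,$$
and $|q_0^{(j)}(x)|\le Cx^{-23/8-j}$ for $j\le2$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. Put $q(\theta)=q_0(x)\chi(x/D)$. Then $q\le G_\phi$ on $[-d,d]$. Since $U(\epsilon D)\sim U(D)\to\infty$ for each $\epsilon>0$,
$$\bar q=\frac2D\int_0^Dq_0(x)\chi(x/D)\sin^2(\omega x)\,dx\sim(1-\eta)\frac{4e\pi^2}{27}\frac{U(D)}{D^3}\sim(1-\eta)B_2\tau.$$

In particular, $|\bar q-q|\le Cx^{-23/8}$. The function $h$ in (3.10) therefore satisfies
$$|h|\le Cx^{-2}\int_0^xv^{-7/8}\,dv\le C\rho^{15/8}.$$
The equation $Ah'=2A\ell h+\bar q-q$ and its derivatives give $|h^{(j)}|\le C\rho^{15/8+j}$ for $j\le3$. These constants do not depend on $K$. Choose $K$ so large that $|h^{(j)}|\le\rho^{1+j}$ and $2bh^2\le\frac A4\rho^{7/2}$ on $[-d-e,d+e]$. Then (2.2) gives
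$$P_y+G_\phi\ge P_0+\frac{\kappa\pi^2}{D^2}+\bar q.\qquad∎$$

**Example 3.1** For standard normal noise, $\kappa=ef(e)$, in agreement with Levit (1980). For standard Cauchy noise, $\kappa=e/(2\pi)$, $\beta\sim2e/(\pi d^2)$, and $\Lambda_2=\pi^2/4$. Hence, for every $e>0$,
$$c_\infty-M(d)\sim\frac{\pi e}{2d^2},\qquad c_\infty-c^*(d)\sim\frac{\pi e}{d^2}.$$
The descending branch is worth as much as the entire monotone correction.

## 4 Least Favorable Priors

**Definition 4.1** Priors $\nu_d$ on $[-d,d]$ are *asymptotically least favorable* if their Bayes risks equal $c^*(d)-o(c_\infty-c^*(d))$.

**Theorem 4.1** In addition to Definition 1.2, suppose that either:

(i) $f$ has tail index $\alpha\in(0,1]$, and $p=1+\alpha$; or

(ii) $x^2f(x)\to0$, and $p=2$.

Then asymptotically least favorable priors exist. Under any such priors, the law of $\theta/d$ converges weakly to the density $g_p$.

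*Proof.* Existence follows from the bound on the Bayes risk in Observation 3.1 and the estimates of $X_d$ in Section 3. For $p=2$, use $g_2$. For $p<2$, use $u_n^2/\int u_n^2$, with $n\to\infty$ sufficiently slowly.

Let $\nu$ be a subsequential weak limit, on $[-1,1]$, of the rescaled priors. We first show that every feasible $s$ satisfies
$$\int\Phi_p[s]\,d\nu\le\Lambda_p.\tag{4.1}$$
By approximation in $C^1$, we may assume that $s$ is a polynomial.

If $p<2$, use the central branch $y=0$ and Procedure 3.1. If $p=2$, use the central branch $y(t)=A\,s(t/D)/(bD)$, and in case (i) add Procedure 3.1. For this $y$, Observation 2.2 with $\mu=1/D$ gives
$$P_y(\theta)=P_0+4\kappa D^{-2}\Phi_2[s](\theta/D)+O(D^{-4}).$$
In each case, the rule satisfies
$$c_\infty-R(\delta,\theta)\ge a_d\big(\Phi_p[s](\theta/d)+o(1)\big)$$
uniformly in $\theta$. Here $a_d=\beta$ if $p<2$, $a_d=4\kappa d^{-2}+\beta$ if $\alpha=1$, and $a_d=4\kappa d^{-2}$ in case (ii). By Theorems 2.1, 3.1, and 3.2, $c_\infty-c^*\sim\Lambda_pa_d$. Integrating against $\nu_d$ proves (4.1).

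Now let $s\in C^1[-1,1]$ be arbitrary. By concavity and (3.9), there is an $\epsilon>0$ such that $(1-\epsilon)s_a^*+\epsilon s$ is feasible for all $a\in[\frac12,1)$. Hence
$$(1-\epsilon)a^p\Lambda_p+\epsilon\int\Phi_p[s]\,d\nu\le\Lambda_p.$$
Letting $a\uparrow1$ extends (4.1) to $s$.

The last step adapts the variational characterization of Fisher information in Huber (1981, Section 4.4). Applying (4.1) to all scalar multiples of $s$, and optimizing, gives
$$\Big|\int s'\,d\nu\Big|\le p\,\Lambda_p^{1/p}\,\|s\|_{L^{p/(p-1)}(\nu)}.$$
By duality, there is a $\sigma\in L^p(\nu)$, of norm at most $p\Lambda_p^{1/p}$, such that $\nu'=\sigma\nu$ as distributions on $\mathbb R$. Since $\nu'$ is a finite measure, $\nu$ has a density $g$. Then $g'=\sigma g$ is integrable, so $g$ is absolutely continuous on $\mathbb R$ and vanishes at $\pm1$.

Approximating by $(g+\epsilon)^{1/p}-\epsilon^{1/p}$, we find that $w=g^{1/p}\in W_0^{1,p}(-1,1)$, with
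$$\int w^p=1,\qquad\int|w'|^p\le p^{-p}\int|\sigma|^pg\le\Lambda_p.$$
Uniqueness in (3.1) gives $w=w_p$. Thus every subsequential limit has density $g_p$. ∎

The relation between $L^p$ versions of Fisher information and the $p$-Laplacian is known; see, for example, Bercher (2012). In the present problem the loss is fixed, and the tail of the noise selects the exponent.

## 5 Conclusions

Under Definition 1.2, the improvement which monotone rules obtain from the restriction depends, to leading order, only on $e$, $f(e)$, and $f'(e)$. The further improvement available to nonmonotone rules is governed by the tail. There are three principal regimes.

| Noise | $c_\infty-c^*(d)$ is asymptotic to | Limiting share attained by monotone rules | Limiting least favorable prior |
|---|---|---|---|
| $x^2f(x)\to0$ | $\kappa\pi^2/d^2$ | $1$ | $\cos^2(\pi\xi/2)$ |
| $x^2f(x)\to L\in(0,\infty)$ | $(\kappa+eL/2)\,\pi^2/d^2$ | $\kappa/(\kappa+eL/2)$ | $\cos^2(\pi\xi/2)$ |
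| tail index $0<\alpha<1$ | $\Lambda_{1+\alpha}\,\beta(d)$ | $0$ | $g_{1+\alpha}$ |

For regularly varying densities with infinite variance, Theorem 3.2 also gives $c^*-c_l=o(M-c^*)$. The accuracy of the discrete lower bound, which Kamberova and Mintz found numerically in one Cauchy problem, thus holds asymptotically throughout this class.

These results concern fixed $e$ and large $d$. They do not identify the exact minimax rule at a given $d$, and for finite variance they give only the bound $O(d^{-3})$ on the price of monotonicity.
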